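\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{Trapping Theorem for Three-dimensional Integral Box Packings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper proves a trapping theorem for three-dimensional integral box packings. For every $n\ge2$ there is a packing of $n$ boxes in which every subset of more than $2^{O(\log^* n)}\,n/\log n$ boxes, left in their positions, contains a trap: a group of boxes that block one another so that each can move freely in at most one of the six axis directions. Hence the escaping lemma of Huang, Ye and Chen cannot be restored in three dimensions for any constant fraction of a given packing, even if each box needs only two free directions of its own choice. The bound is optimal up to the factor $2^{O(\log^* n)}$, since in every packing some $n/(\log n+1)$ boxes, once the rest are discarded, can escape in turn with all three positive directions free. The number of directions in a trap is optimal as well.
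\end{abstract}
\end{frontmatter}

\section{Introduction}
In a three-dimensional integral box packing, $n$ boxes with integer vertices and axis-parallel edges lie in a container without overlapping. We ignore the walls and wish to take the boxes out one at a time. A box is \emph{free} in a direction if it can slide arbitrarily far in that direction without hitting another box. Two conventions hold throughout: (1) only the six axis directions are considered; (2) the boxes keep their given positions, so we may discard some of them but may not repack them. Logarithms have base 2.

Read backwards, an order for taking boxes out is an order for putting them in, which is what placement algorithms need. Huang, Ye and Chen \cite{hyc} based their corner occupying theorem on the following \emph{escaping lemma}: every nonempty finite set of non-overlapping integral rectangles in the plane has a member that is free both upwards and rightwards. They also gave four boxes in space of which none is free in all three positive directions. A similar obstacle had appeared in three-dimensional bin packing, where the algorithm of Martello, Pisinger and Vigo \cite{mpv} turned out to produce only the so-called robot packings \cite{boef}.

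A small counterexample leaves two natural ways to rescue the lemma. We could discard some boxes and hope to keep a constant fraction. We could also ask for fewer free directions and let each box choose its own. To measure both relaxations, call a packing \textbf{$k$-escapable} if it can be emptied one box at a time, each box being free in at least $k$ directions when it leaves. Let $f_k(n)$ be the largest integer such that every packing of $n$ boxes has a $k$-escapable subset of that size.

Two other lines of work are related. Convex bodies in space can interlock \cite{fh,ss}, but axis-parallel boxes can always be lifted out from the top, so $f_1(n)=n$. Pach and Tardos \cite{pt} studied how many members of a family can be separated by guillotine cuts; see \cite{abed,bkkk,grr} for later work. Boxes separable by axis-parallel guillotine cuts are 3-escapable, and so are robot packings. Escapability is a weaker requirement, however: any planar packing, thickened to a single layer, is 3-escapable. So an upper bound for guillotine cuts does not give one for $f_2$ or $f_3$. We know of no earlier proof that $f_2(n)$ or $f_3(n)$ is $o(n)$.

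This paper shows that the two relaxations fail even when combined. We prove the following trapping theorem: \textit{there is a packing of $n$ integral boxes in which every subset of more than $2^{O(\log^* n)}\,n/\log n$ boxes contains a nonempty group where each box is blocked by the others in at least five directions.} Here $\log^*$ is the iterated logarithm. Together with a simple lower bound, this gives for all $n\ge2$
\begin{equation}\label{eq:main}
\frac{n}{\log n+1}\le f_3(n)\le f_2(n)\le 720\cdot 2^{11\log^* n}\,\frac{n}{\log n}.
\end{equation}
The construction is explicit, and we have not optimized the constants. Because positions are fixed, the theorem concerns the escaping lemma and the placement orders it yields. It does not address the question in \cite{hyc} of whether some other packing of the same boxes can be built by corner occupying actions.

Our starting point is the family of all $N$-adic boxes of a given volume. Tomon \cite{tomon} used this family for piercing and coloring problems, following the use of dyadic rectangles by Pach and Tardos \cite{ptnets}. Its members overlap heavily. We extract a packing from it by a rule on digits, and we prove a density estimate in a form that survives when the construction is substituted into itself. A single round gives a fraction of order $\log\log n/\log n$, and repeated substitution gives (\ref{eq:main}).

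Section 2 fixes the terminology and describes the construction. Section 3 proves the trapping theorem. Section 4 shows that it is nearly optimal and states an open problem.

\section{Notations and definitions in three-dimensional box packing}
A box is a product $B=B_x\times B_y\times B_z$ of three nonempty intervals of the form $[\alpha,\beta)$, called its \emph{ranges}. A packing is a finite set of pairwise disjoint boxes. We allow rational coordinates, since a final scaling makes them integral. The letters $r,s,t$ denote axes. For a set $S$ of boxes, $\mu_r(S)$ is the length of $\bigcup_{B\in S}B_r$. We put $\log^*W=0$ for $W\le1$ and $\log^*W=1+\log^*(\log W)$ otherwise.

\begin{mydef}[Blocking]
Box $B$ \emph{blocks} box $A$ in direction $+x$ if $A_y$ meets $B_y$, $A_z$ meets $B_z$, and $B_x$ lies entirely after $A_x$. The other five directions are treated in the same way. A box of a packing is free in a direction if no box of that packing blocks it there.
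\end{mydef}

\begin{mydef}[Trap and Lock]
A \emph{trap} is a nonempty packing in which every box is blocked in at least five directions. A \emph{lock} is a nonempty packing of at most 18 boxes in which every box is blocked in both directions along at least two axes. A packing is \emph{trap-free} (\emph{lock-free}) if no subset of it is a trap (a lock).
\end{mydef}

A 2-escapable packing is trap-free, because no box of a trap could be the first of that trap to leave. Table \ref{tbl:lock} illustrates the kind of lock that we shall find. All these notions are preserved by translating and by stretching the axes.

\begin{table}[htbp]
\caption{Two caps and four rods. Together with their images under cyclic permutation of the axes, they form a lock of 18 boxes.}
\label{tbl:lock}
\begin{center}
\begin{tabular}{cccc}
\hline
Box & $x$-range & $y$-range & $z$-range\\
\hline
cap & $[0,1)$ & $[3,5)$ & $[3,5)$\\
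cap & $[7,8)$ & $[3,5)$ & $[3,5)$\\
rod & $[0,8)$ & $[1,2)$ & $[4,5)$\\
rod & $[0,8)$ & $[6,7)$ & $[4,5)$\\
rod & $[0,8)$ & $[3,4)$ & $[2,3)$\\
rod & $[0,8)$ & $[3,4)$ & $[5,6)$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{mydef}[Good Packing]
A nonempty packing $P$ in $[0,1)^3$ is \emph{$\eps$-good} if
\[
|S|\le\eps\,|P|\,\mu_r(S)
\]
for every lock-free $S\subseteq P$ and every axis $r$. It has \emph{resolution} $M$, a positive integer, if all its coordinates are multiples of $1/M$.
\end{mydef}

The factor $\mu_r(S)\le1$ is what will allow us to iterate. From here to the end of Lemma \ref{lem:amp}, fix an $\eps$-good packing $P$ of resolution $M$ and positive integers $\ell,q$ with
\begin{equation}\label{eq:q}
q\ge(\ell+3)^2,\qquad q\ge12\ell/\eps .
\end{equation}
Put $N=q^3M$ and $\Gamma=q\,|P|\,N^{\ell+2}$. Expand the numbers of $[0,1)$ in base $N$, using the terminating expansion when there is one. Write each digit as
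\[
((uM+o)q+p)q+p',\qquad 0\le u,p,p'<q,\quad 0\le o<M .
\]
We call $u$ the \emph{letter} of the digit, $o$ its \emph{offset}, $p$ its \emph{coarse part} and $p'$ its \emph{fine part}. An \emph{$a$-interval} consists of all numbers whose first $a$ digits have given values. For an $a$-interval $I$, let $I[u]$ consist of those numbers in $I$ whose digit $a+1$ has letter $u$. The intervals $I[u]$ cut $I$ into $q$ equal pieces.

\begin{mydef}[Shape, Cell and Slot]
A \emph{shape} is a triple $(a,b,c)$ of positive integers with $a+b+c=\ell+2$. Its entries are its $x$-, $y$- and $z$-\emph{levels}. A \emph{cell} of this shape is a product $Q=Q_x\times Q_y\times Q_z$ of an $a$-interval, a $b$-interval and a $c$-interval, so it is defined by $\ell+2$ digits. If the letters of these digits and a further letter $u$ are all distinct, then $Q_x[u]\times Q_y[u]\times Q_z[u]$ is a \emph{slot} of $Q$.
\end{mydef}

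There are $\ell(\ell+1)/2\le\ell^2$ shapes. Every level lies between 1 and $\ell$, and at most $\ell$ shapes have a given $r$-level. The cells of one shape partition the unit cube into $N^{\ell+2}$ parts of equal volume.

\begin{mydef}[The Packing $P'$]
Map the unit cube onto each slot by stretching the axes and translating. Let $P'$ be the union of the resulting copies of $P$. If a box $B$ is put into a slot of the cell $Q$, we write $Q(B)=Q$ and give $B$ the shape and levels of $Q$.
\end{mydef}

Since $P$ has resolution $M$, the boxes of $P'$ have the following property.
\begin{quote}
$(*)$ If $B$ has $r$-level $a$, then whether a number lies in $B_r$ depends only on its first $a$ digits and on the letter and offset of digit $a+1$.
\end{quote}

\begin{mydef}[Shift and Inner Box]
Let $B\in P'$ have $r$-level $a$. Changing the coarse (fine) part of digit $a$ of the $r$-coordinate to another value, in all points of $B$, translates $B$ along $r$. The result is a \emph{coarse} (\emph{fine}) \emph{$r$-shift} of $B$. A box $B\in S\subseteq P'$ is \emph{inner in $S$} if, for every axis $r$, the set $S$ contains a coarse and a fine $r$-shift of $B$ on each side of $B$.
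\end{mydef}

\begin{mydef}[Partner]
Let $r,t$ be distinct axes, let $s$ be the third axis, and let $C,D\in P'$. We call $C$ an \emph{$(r,t)$-partner} of $D$ if:
\begin{enumerate}[(1)]
\item $Q(C)_t=Q(D)_t$;
\item $C$ has a smaller $r$-level than $D$, and $Q(D)_r\subseteq C_r$;
\item $C_s\subseteq D_s$.
\end{enumerate}
Thus $C$ is a rod along $r$ that passes beside $D$.
\end{mydef}

\section{Trapping Theorem}
We begin with five lemmas, which together show that $P'$ improves the parameter $\eps$ by a factor proportional to $\ell$. We then iterate the construction and turn locks into traps.

\begin{mylem}\label{lem:pack}
$P'$ is a packing of resolution $N^{\ell+1}$, and $|P'|\ge\ell^2\Gamma/4$.
\end{mylem}
\begin{myprf}
Suppose two slots share a point $(x,y,z)$. Let their shapes be $(a,b,c)$ and $(a',b',c')$, and their letters $u$ and $u'$. One of the shapes is at most the other in two coordinates, so we may assume $a\le a'$ and $b\le b'$. Digit $a+1$ of $x$ and digit $b+1$ of $y$ both have letter $u$.

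If $a<a'$ and $b<b'$, then $u$ occurs twice among the defining digits of the second cell. If exactly one inequality is strict, then $u$ occurs among these digits and also $u=u'$. Both cases contradict the definition of a slot. So $a=a'$ and $b=b'$, hence $c=c'$, and the two slots have the same cell and letter. Thus distinct slots are disjoint and $P'$ is a packing. Its resolution follows from $(*)$.

For a uniformly random cell of a given shape and a uniformly random $u$, the $\ell+3$ letters are independent and uniform. They are distinct with probability at least $1-\binom{\ell+3}{2}/q\ge1/2$. So each shape contributes at least $\Gamma/2$ boxes, and there are at least $\ell^2/2$ shapes. $\square$
\end{myprf}

\begin{mylem}[Locking Lemma]\label{lem:lock}
Let $D$ be inner in $S\subseteq P'$. Suppose that for each of the six ordered pairs $(r,t)$ of distinct axes, $D$ has an $(r,t)$-partner that is inner in $S$. Then $S$ contains a lock.
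\end{mylem}
\begin{myprf}
For each axis $r$, choose coarse $r$-shifts $D(r,-),D(r,+)\in S$ on the two sides of $D$. These are the six caps. For each pair $(r,t)$, choose fine $t$-shifts $R(r,t,-),R(r,t,+)\in S$ on the two sides of the $(r,t)$-partner. These are the twelve rods. For every ordering $r,s,t$ of the axes, the following facts hold.
\begin{enumerate}[(i)]
\item The $r$-range of $R(r,t,\pm)$ contains the $r$-ranges of $D$, of $D(r,\pm)$, of $R(s,r,\pm)$ and of $R(t,r,\pm)$. Indeed, each of these ranges lies in $Q(D)_r$, or in an interval obtained from $Q(D)_r$ by changing the coarse or fine part of its last defining digit. By condition (2) and $(*)$, the $r$-range of the $(r,t)$-partner contains all these intervals.
\item The $s$-range of $R(r,t,\pm)$ lies in $D_s$, by condition (3).
\item The $t$-ranges of
\[
D(t,-),\quad R(r,t,-),\quad D,\quad R(r,t,+),\quad D(t,+)
\]
are disjoint and appear in this order. This follows from condition (1), because the coarse part of a digit is more significant than its fine part.
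\end{enumerate}

Consider a cap $D(r,\pm)$ and either axis $t\ne r$. The rods $R(r,t,-)$ and $R(r,t,+)$ meet it in the $r$-range by (i) and in the $s$-range by (ii). By (iii) they block it in both directions along $t$.

Now consider a rod $R=R(r,t,\pm)$. The caps $D(t,-)$ and $D(t,+)$ have the ranges $D_r\subseteq R_r$ and $D_s\supseteq R_s$. By (iii) they block $R$ in both directions along $t$. The rods $R(t,s,-)$ and $R(t,s,+)$ have $t$-ranges containing $R_t$ by (i), and $r$-ranges inside $D_r\subseteq R_r$ by (ii). By (iii) their $s$-ranges lie on the two sides of $D_s\supseteq R_s$. So they block $R$ in both directions along $s$. Hence the caps and rods form a lock. $\square$
\end{myprf}

Given $S\subseteq P'$, let $S_\sigma$ be the set of its boxes of shape $\sigma$, and let $S_Q=\{B\in S:Q(B)=Q\}$. Define a function $g_\sigma$ on the unit cube by giving it the value $|S_Q|/(q|P|)$ on each cell $Q$ of shape $\sigma$. Then
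\begin{equation}\label{eq:int}
\int g_\sigma=|S_\sigma|/\Gamma .
\end{equation}
The \emph{$r$-slab} of a box $B$ is the set of points of $Q(B)$ whose $r$-coordinate lies in $B_r$. Let $H^r_\sigma$ be the union of the $r$-slabs of the boxes in $S_\sigma$.

\begin{mylem}\label{lem:slab}
Let $S\subseteq P'$ be lock-free, and let $\sigma$ have $r$-level $a$. Let $E\subseteq[0,1)^3$ be measurable. Suppose that, when the other two coordinates are fixed, membership in $E$ depends only on the first $a$ digits of the $r$-coordinate. Then
\[
\int_E g_\sigma\le\eps\vol(E\cap H^r_\sigma).
\]
In particular, $|S_\sigma|\le\eps\Gamma\vol(H^r_\sigma)$.
\end{mylem}
\begin{myprf}
Let $Q$ be a cell of shape $\sigma$. Its slots have disjoint $r$-ranges, each of length $N^{-a}/q$. In each slot, $S$ selects a lock-free subset of a copy of $P$. Applying the goodness of $P$ in each slot and adding, we get
\[
|S_Q|\le\eps\,|P|\,\frac{\mu_r(S_Q)}{N^{-a}/q}.
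\]
Take a segment that is parallel to $r$ and runs through the whole of $Q$. By this inequality, the integral of $g_\sigma$ along it is at most $\eps\mu_r(S_Q)$. The segment meets $H^r_\sigma$ in a set of length exactly $\mu_r(S_Q)$. Since $E$ is a union of such segments, integrating over the other two coordinates proves the first claim. For the second, take $E=[0,1)^3$ and use (\ref{eq:int}). $\square$
\end{myprf}

The next proof uses the standard first-occurrence (stopping time) argument twice, once from each end of a sequence of shapes.

\begin{mylem}[Partner Lemma]\label{lem:partner}
Fix distinct axes $r,t$. Let $S\subseteq P'$ be lock-free, and suppose that no box of $S$ has an $(r,t)$-partner in $S$. Put $\Omega=\bigcup_{B\in S}Q(B)$. Then $|S|\le2\eps\ell\Gamma\vol(\Omega)$.
\end{mylem}
\begin{myprf}
We may assume $(r,t)=(x,y)$. Fix a $y$-level $b$, and index the shapes $(a,b,c)$ by $a$. Note that $c$ decreases as $a$ increases. Write $g_a,H^x_a,H^z_a$ for the corresponding functions and sets, and put
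\[
E_a=[0,1)^3\setminus\bigcup_{a'<a}H^x_{a'},\qquad
F_a=[0,1)^3\setminus\bigcup_{a''>a}H^z_{a''}.
\]

We claim that $E_a\cup F_a=[0,1)^3$. Otherwise some point $(x,y,z)$ lies in the $x$-slab of a box $C\in S$ and in the $z$-slab of a box $D\in S$, where both have $y$-level $b$ and their $x$-levels satisfy $a'<a<a''$. Both cells contain the point, so $Q(C)_y=Q(D)_y$. By $(*)$, the range $C_x$ is a union of $(a'+1)$-intervals. It contains $x$, so it contains the $a''$-interval $Q(D)_x$. Likewise, $D$ has the smaller $z$-level and $z\in D_z$, so $C_z\subseteq Q(C)_z\subseteq D_z$. Thus $C$ is an $(x,y)$-partner of $D$, a contradiction.

By $(*)$, for fixed $y,z$, membership in $E_a$ depends only on the first $a$ digits of $x$. For fixed $x,y$, membership in $F_a$ depends only on the first $c$ digits of $z$. Lemma \ref{lem:slab} therefore gives
\[
\int g_a\le\int_{E_a}g_a+\int_{F_a}g_a
\le\eps\vol(E_a\cap H^x_a)+\eps\vol(F_a\cap H^z_a).
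\]
As $a$ varies, the sets $E_a\cap H^x_a$ are disjoint subsets of $\Omega$, and so are the sets $F_a\cap H^z_a$. By (\ref{eq:int}), at most $2\eps\Gamma\vol(\Omega)$ boxes of $S$ have $y$-level $b$. There are $\ell$ values of $b$. $\square$
\end{myprf}

\begin{mylem}\label{lem:amp}
$P'$ is $(56\eps/\ell)$-good.
\end{mylem}
\begin{myprf}
Let $S\subseteq P'$ be lock-free. The axes play the same role, so it suffices to treat $\mu=\mu_x(S)$. Let $U_a$ be the union of the $x$-ranges of the boxes of $S$ with $x$-level at most $a$. Then $U_0=\emptyset$, and $U_\ell$ has length $\mu$. By $(*)$, $U_{a-1}$ is a union of $a$-intervals. So if $B\in S$ has $x$-level $a$, then $Q(B)_x$ is either contained in $U_{a-1}$ or disjoint from it. Call $B$ \emph{old} in the first case and \emph{new} in the second. We count three kinds of boxes.

\emph{New boxes.} The $x$-slab of a new box of $x$-level $a$ lies in $(U_a\setminus U_{a-1})\times[0,1)^2$. Apply Lemma \ref{lem:slab} to the set of new boxes and add over all shapes. Each $a$ occurs in at most $\ell$ shapes, so there are at most $\eps\ell\Gamma\mu$ new boxes.

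\emph{Old boxes that are not inner in $S$.} Fix a shape, with $x$-level $a$, an axis $r$, and a kind of shift (coarse or fine). At most $\mu N^{\ell+2}$ cells of this shape satisfy $Q_x\subseteq U_{a-1}$. This set of cells is closed under changing the chosen part of the last defining digit of $Q_r$. This is clear for $r\ne x$, and it follows from $(*)$ for $r=x$. So these cells fall into groups of $q$ that differ only in that part.

A box of $P'$ is specified by a cell, a slot letter and a member of $P$. Put two old boxes of our shape in the same class if they have the same group, slot letter and member of $P$. There are at most $\mu\Gamma/q$ classes. The boxes of a class are shifts of one another of the chosen kind, so only the first and the last along $r$ can lack such a shift in $S$ on one side. Adding over the shapes, the three axes and the two kinds, and using (\ref{eq:q}), we count at most
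\[
12\ell^2\mu\Gamma/q\le\eps\ell\Gamma\mu
\]
boxes.

\emph{Old boxes that are inner in $S$.} Let $T$ be the set of these boxes, and let $T_{rt}$ consist of the members of $T$ with no $(r,t)$-partner in $T$. By Lemma \ref{lem:lock}, the six sets $T_{rt}$ cover $T$. The cell of an old box lies in $U_\ell\times[0,1)^2$, which has volume $\mu$. Applying Lemma \ref{lem:partner} to each $T_{rt}$ gives $|T|\le12\eps\ell\Gamma\mu$.

In total, $|S|\le14\eps\ell\Gamma\mu\le(56\eps/\ell)\,|P'|\,\mu$ by Lemma \ref{lem:pack}. $\square$
\end{myprf}

\begin{mythem}\label{thm:good}
For every real $W\ge2$ there is an $\eps(W)$-good packing of resolution at most $W$, where $\eps(W)=2^{11\log^*W}/\log W$.
\end{mythem}
\begin{myprf}
We use induction on $\log^*W$. If $W<2^{128}$, then $\eps(W)\ge1$, and the packing whose only box is the unit cube suffices.

Otherwise put $\lambda=\log W\ge128$. By induction there is a packing $P$ of resolution $M\le\lambda$ that is $\eps$-good, where $\eps=\eps(\lambda)\ge1/\log\lambda$. Take
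\[
\ell=\left\lfloor\frac{\lambda}{16\log\lambda}\right\rfloor,\qquad q=\lfloor\lambda^2\rfloor .
\]
Then $\ell\ge1$, and hence $\ell\ge\lambda/(32\log\lambda)$. Condition (\ref{eq:q}) holds because $\ell+3\le\lambda-1$ and $12\ell/\eps\le12\ell\log\lambda\le\lambda$. Since $N\le\lambda^7$, the packing $P'$ has resolution $N^{\ell+1}\le\lambda^{14\ell}\le2^\lambda=W$. By Lemma \ref{lem:amp} it is good with parameter
\[
\frac{56\eps}{\ell}\le\frac{1792\cdot2^{11\log^*\lambda}}{\lambda}
\le\frac{2^{11(1+\log^*\lambda)}}{\lambda}=\eps(W).\qquad\square
\]
\end{myprf}

In a lock, a box may still be free in two opposite directions. We close one of them by a translate of the same lock, using an elementary fact.

\begin{mylem}\label{lem:lines}
Every set of more than $3K^2$ points of $\{0,\dots,K-1\}^3$ has a nonempty subset $V$ such that every axis-parallel line meeting $V$ contains at least two points of $V$.
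\end{mylem}
\begin{myprf}
As long as some point is alone on an axis-parallel line, delete it. Each of the $3K^2$ lines of the grid causes at most one deletion, so some points remain. $\square$
\end{myprf}

\begin{mythem}[Trapping Theorem]\label{thm:trap}
Let $n\ge2$ and $\delta=360\cdot2^{11\log^*n}/\log n$.
\begin{enumerate}[(1)]
\item There is a packing of $n$ integral boxes in which every subset of more than $2\delta n$ boxes contains a trap. In particular, $f_2(n)\le2\delta n$.
\item There is a packing of at most $n$ integral boxes that fills a cube completely and cannot be partitioned into fewer than $1/\delta$ trap-free subsets.
\end{enumerate}
\end{mythem}
\begin{myprf}
If $n<2^{180}$, then $\delta\ge1$ and both claims are trivial. Otherwise put $W=n^{1/180}$ and $\eps=\eps(W)\le\delta/2$. Let $P$ be the packing of Theorem \ref{thm:good}, with resolution $M\le W$ and with $m\le M^3$ boxes. A single box is lock-free, so $\eps m\ge1$.

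Put $K=3m^{19}$, and let $P^*$ be the union of the translates $P+v$ for $v\in\{0,\dots,K-1\}^3$. It has $n_0=K^3m$ boxes, and
\begin{equation}\label{eq:size}
n_0\le(KM)^3\le27\,W^{174}\le n .
\end{equation}

Let $S\subseteq P^*$ be trap-free, and let $L\subseteq P$ be a lock. Suppose $L+v\subseteq S$ for more than $3K^2$ vectors $v$. Choose a set $V$ of these vectors by Lemma \ref{lem:lines}, and consider $\bigcup_{v\in V}(L+v)$. Each of its boxes is blocked in both directions along two axes within its own copy of $L$. Along the third axis it is blocked in at least one direction by a translate of itself. This is a trap, a contradiction.

The packing $P$ contains at most $m^{18}$ locks. So $S\cap(P+v)$ contains a lock for at most $3K^2m^{18}$ vectors $v$. For every other $v$ it has at most $\eps m$ boxes. Therefore
\begin{equation}\label{eq:bound}
|S|\le3K^2m^{19}+K^3\eps m=K^3(1+\eps m)\le2\eps n_0\le\delta n_0 .
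\end{equation}

Scaling by $M$ makes $P^*$ an integral packing in a cube of side $KM$. For the first claim, place $\lceil n/n_0\rceil\le2n/n_0$ copies of it side by side and delete boxes until $n$ remain. By (\ref{eq:bound}), a trap-free subset has at most $2\delta n$ boxes. For the second claim, fill the empty space of one copy with unit cubes. By (\ref{eq:size}) there are then at most $n$ boxes. By (\ref{eq:bound}), at least $1/\delta$ trap-free subsets are needed to cover $P^*$. $\square$
\end{myprf}

A packing that fills its container is bottom-left-behind stable in the sense of \cite{hyc}. So the second claim shows that even stable packings cannot always be split into a bounded number of 2-escapable parts.

\section{The Sharpness of the Theorem}
In this section we ask how much of Theorem \ref{thm:trap} could be strengthened. The five blocked directions cannot be raised to six, because a box with the highest bottom face is always free in direction $+z$. Both size bounds are optimal up to the factor $2^{O(\log^*n)}$. This follows from the planar escaping lemma and the usual halving argument for boxes (see, for example, \cite[Section 4]{tomon}).

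\begin{mythem}\label{thm:lower}
Every packing of $n\ge1$ integral boxes can be partitioned into at most $\lfloor\log n\rfloor+1$ subsets, each of which can be emptied on its own by repeatedly removing a box that is free in directions $+x$, $+y$ and $+z$. In particular, $f_3(n)\ge n/(\log n+1)$.
\end{mythem}
\begin{myprf}
We use induction on $n$, the case $n=1$ being clear. Let $h$ be the $\lceil n/2\rceil$th smallest height of a bottom face. At most $n/2$ boxes lie entirely below the plane $z=h$, and at most $n/2$ lie entirely above it.

The remaining boxes have $h$ in their $z$-ranges, and they form one subset. Their projections to the $xy$-plane are disjoint. So none of them blocks another along $z$, and blocking along $x$ and $y$ is the same as for the projections. Repeated use of the escaping lemma \cite[Lemma 2]{hyc} empties this subset.

By induction, the upper boxes and the lower boxes can each be partitioned into at most $\lfloor\log n\rfloor$ suitable subsets. Unite the $i$th upper subset with the $i$th lower one. A lower box never blocks an upper box in a positive direction, so the union can be emptied by removing its upper part first. $\square$
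\end{myprf}

Theorems \ref{thm:trap} and \ref{thm:lower} prove (\ref{eq:main}). With four directions the loss becomes polynomial. Take $n$ unit cubes from a grid of side $K=\lceil n^{1/3}\rceil$. By Lemma \ref{lem:lines}, any set of more than $3K^2$ of them contains a group in which every cube is blocked along all three axes. Hence $f_4(n)\le3\lceil n^{1/3}\rceil^2$.

Thus one free direction costs nothing, two or three cost a factor of nearly $\log n$, and four cost a factor of order at least $n^{1/3}$. We have not closed the gap of $2^{O(\log^*n)}$ in (\ref{eq:main}), which comes from the constant lost at each use of Lemma \ref{lem:amp}. This leaves an open problem:

\textit{Is there a constant $c$ such that, for every $n\ge2$, some packing of $n$ integral boxes has no 2-escapable subset of more than $cn/\log n$ boxes?}

\end{document}
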